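# The Minimax Rate of Low-Rank Stochastic Optimization with Lazy Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory-efficient training of large language models (LLMs) often replaces the gradient of an $m\times n$ weight matrix by its product with an $n\times r$ projection matrix, which is reused for $K$ steps. We determine what such lazy updates can achieve in stochastic convex optimization. Consider $G$-Lipschitz losses, a minimizer of norm at most $R$, a budget of $T$ subspaces, and a compression ratio $\omega=n/r\ge2$. For every $m,T,K,\omega$ and all sufficiently large $n$, the minimax error is
$$
GR\,\min\Big\{1,\ \sqrt{\frac{\omega}{T}},\ \frac{\omega\,m^{1/4}}{T}+\sqrt{\frac{\omega}{TK}}\Big\},
$$
up to a constant and the fourth root of a logarithm. The upper bound uses Haar–Stiefel projections in a new accelerated method. The lower bound holds for all randomized methods, with adaptively chosen projections and unlimited memory. For a fixed number of rows, reuse therefore reduces the number of subspaces needed for accuracy $\varepsilon$ from order $\omega/\varepsilon^2$ to order $\omega/\varepsilon$, without increasing the order of the sample size. The gain disappears at about $m=\varepsilon^{-4}$.

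**Key words:** low-rank gradient estimation, lazy update, randomized subspace optimization, oracle complexity

## 1. Introduction

The gradients and optimizer states of an LLM occupy more memory than its weights. Subspace methods reduce this cost by working with the projected gradient $gV\in\mathbb R^{m\times r}$ in place of $g\in\mathbb R^{m\times n}$. Changing $V$ is expensive: a new frame must be generated, the low-rank increment must be merged into the weights, and the optimizer state must be reset or transported. Practical methods therefore keep each projection for many steps.

Li et al. (2026) ask how the projection should be designed. They show that, without information about the instance, Haar–Stiefel sampling is optimal for the mean squared error of one unbiased gradient estimate. They then run this estimator with lazy updates and describe the reuse length $K$ as a balance between exploration and exploitation. Their optimality theory concerns a single step. It leaves open how accurate an entire run can be, how large $K$ should be, and whether projections adapted to the run can do better.

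With a fresh projection at every step, stochastic gradient descent has error $GR\sqrt{\omega/T}$. It is not clear that reuse can improve this bound. After the first inner step the iterate depends on $V$, so the projected gradient is no longer unbiased. Worse, the inner loop seeks points at which the projected gradient is small. For a nonsmooth loss such points may be arbitrarily close to the starting point while the full gradient remains large.

We show that a suitable Gaussian perturbation removes this obstruction, and that the resulting rate is optimal. Our contributions are as follows.

- **An algorithm.** We obtain error $O\big(GR(\omega m^{1/4}/T+\sqrt{\omega/(TK)})\big)$ for every matrix shape, provided $r\gtrsim\log(2K)$ (Theorem 1). The main tool shows that a Haar projection cannot annihilate the approximate subgradients of a Gaussian smoothing, even if they are chosen after seeing the projection.
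- **A matching lower bound.** For wide matrices, no rule for choosing projections and query points improves on the better of this method and the fresh-projection method by more than a factor $O(\log^{1/4}(3TK))$ (Theorem 2).
- **The optimal reuse length.** At relative accuracy $\varepsilon$, a subspace can be reused about $\max\{1,m^{-1/4}/\varepsilon\}$ times at no cost in the order of the sample size (Corollary 1). The number of rows does not enter the variance factor $\omega$ of the one-step estimator, but it determines the value of lazy updates.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 presents the algorithm, Section 5 establishes its optimality, and Section 6 concludes. The Appendix contains the proofs.

## 2. Literature Review

Three lines of work are closest to ours.

**Randomized subspace optimization.** Periodically refreshed projections appear in GaLore (Zhao et al. 2024), GoLore (He et al. 2024), and low-rank zeroth-order training (Chen et al. 2024); Jin et al. (2026) give a survey. Chen et al. (2025) solve a proximal subproblem in each random subspace, as we do, and prove stationarity bounds for smooth losses. Omiya et al. (2026) accelerate the subspace method of Kozak et al. (2021) for smooth convex functions. Applied to a Gaussian smoothing of a Lipschitz function, their worst-case bound is of order $GR\,\omega(mn)^{1/4}/T$, even with exact gradients. Theorem 1 removes the factor $n^{1/4}$ and allows sampling noise. We know of no earlier minimax characterization in terms of both $T$ and $K$ for this problem class.

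**Smoothing and acceleration.** Duchi et al. (2012) combine randomized smoothing with acceleration to obtain $O(d^{1/4}/\varepsilon)$ rounds of full gradients in dimension $d$. Bubeck et al. (2019) obtain $\tilde O(d^{1/3}\varepsilon^{-2/3})$ rounds. Both bounds grow with the full dimension $d=mn$. Our outer loop follows the proximal extragradient scheme of Monteiro and Svaiter (2013). The division into about $1/\varepsilon$ expensive steps and $1/\varepsilon^2$ cheap ones also occurs in gradient sliding (Lan 2016) and in projection-efficient methods (Thekumparampil et al. 2020), whose inner loops see full subgradients.

**Oracle lower bounds.** Our question resembles that of Woodworth et al. (2021) for intermittent communication, with changes of subspace in place of communication rounds. Our hard instance uses the maximum of hidden pieces of Nemirovski (1994) and a version of the wall function of Bubeck et al. (2019). Each piece is a random analogue of the chain function of Nesterov (2004). We analyze it by conditioning on matrix–vector products, as in Braverman et al. (2020). The new difficulty is that many sequential queries in one subspace must advance the chain by only a constant amount.

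**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\Pi_E$ for the orthogonal projector onto $E$. A *Haar frame* is a uniformly distributed matrix with orthonormal columns. A *Haar–Stiefel projection* of rank $s$ is $V=\sqrt{n/s}\,U$, where $U$ is an $n\times s$ Haar frame. Then $P=VV^\top$ satisfies $\mathbb EP=I$ and $\mathbb EP^2=(n/s)I$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3. Problem Formulation: Training with a Limited Number of Subspaces

We consider
$$
\min_{\Theta\in\mathbb R^{m\times n}} f(\Theta),\qquad f(\Theta)=\mathbb E_\xi F(\xi,\Theta).
$$
Each $F(\xi,\cdot)$ is convex and $G(\xi)$-Lipschitz, with $\mathbb EG(\xi)^2\le G^2$. The function $f$ has a minimizer $\Theta^\star$ with $\|\Theta^\star\|\le R$. An instance also specifies a measurable subgradient $g(\xi,\Theta)\in\partial_\Theta F(\xi,\Theta)$.

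**Definition 1 (Lazy low-rank method).** An $(r,T,K)$-method runs for $T$ phases. At the start of phase $t$ it chooses $V_t\in\mathbb R^{n\times r}$. It then makes $K$ sequential queries. A query at any $\Theta\in\mathbb R^{m\times n}$ returns
$$
F(\xi,\Theta)\quad\text{and}\quad g(\xi,\Theta)V_t
$$
for a fresh sample $\xi$. The projections, the queries, and the output $\hat\Theta$ may be arbitrary randomized functions of the past. The minimax error is
$$
\mathcal E(T,K)=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E f(\hat\Theta)-f(\Theta^\star).
$$

The projected gradient is the quantity computed by the LowRank-IPA estimator of Li et al. (2026). The definition includes their instance-dependent sampler whenever its second-moment matrix is estimated from the method's own observations. A full gradient, as used by GaLore to select a subspace, is not supplied for free.

Put $\omega=n/r$. For a fresh Haar–Stiefel projection, $gVV^\top$ is unbiased and has second moment at most $\omega G^2$. Averaged stochastic gradient descent with one step per phase, or the output $0$, therefore gives
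$$
\mathcal E(T,K)\le GR\min\{1,\sqrt{\omega/T}\}.\tag{1}
$$

## 4. Accelerated Low-Rank Gradient Descent with Lazy Updates

### 4.1. Design of the Algorithm

We work with $f_\sigma(\Theta)=\mathbb Ef(\Theta+\sigma Z)$, where $Z$ has independent standard Gaussian entries. This function is convex, differentiable and $G$-Lipschitz, and
$$
f\le f_\sigma\le f+G\sigma\sqrt{mn}.\tag{2}
$$

The rank budget is split into two halves. Let $s=\lfloor r/2\rfloor$ and $\bar\omega=n/s\le3\omega$. The first half, $V$, is used to minimize
$$
f_\sigma(Y+BV^\top)+\frac{\|B\|^2}{2\lambda}
$$
approximately over $B\in\mathbb R^{m\times s}$. The second half, $V'$, only records gradients. It has no influence on the inner iterates, so it provides an unbiased estimate for the momentum step.

Let $\eta$ be the small absolute constant of Proposition 1 below, and set
$$
\lambda=\frac{R}{GT}\Big(\sqrt m+\frac{T}{\bar\omega K}\Big)^{-1/2},\qquad
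\sigma=\frac{\lambda G\sqrt n}{\eta^2s},\qquad
p_j=\frac{2j}{K(K+1)},\qquad c_0=2^{-14}.\tag{3}
$$

**Algorithm 1 (Accelerated lazy low-rank descent).** Set $\Theta_0=M_0=0$. For $t=1,\dots,T$:

1. Set $Y=\frac{t-1}{t+1}\Theta_{t-1}+\frac2{t+1}M_{t-1}$. Draw independent rank-$s$ Haar–Stiefel projections $V,V'$, and use $[V,V']$ for this phase. Set $H_0=H_0'=0$.
2. For $j=1,\dots,K$, draw a standard Gaussian matrix $Z_j$ and set
$$
B_j=-\lambda H_{j-1},\qquad g_j=g(\xi_j,\,Y+B_jV^\top+\sigma Z_j),
$$
$$
[H_j,H_j']=\tfrac{j-1}{j+1}[H_{j-1},H_{j-1}']+\tfrac2{j+1}\,g_j[V,V'].
$$
3. With $\bar B=\sum_jp_jB_j$, set
$$
\Theta_t=Y+\bar BV^\top,\qquad M_t=M_{t-1}-\frac{c_0\lambda t}{\bar\omega}H_K'V'^\top .
$$

Output $\Theta_T$.

The inner loop keeps $O((m+n)r)$ numbers of state. The perturbations can be regenerated from a seed, as in Malladi et al. (2023). The method does need one additional full matrix, $M_t$, which is accessed only when the subspace changes.

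### 4.2. Convergence Analysis

**Theorem 1 (Upper bound).** *If $C\log(2K)\le r\le n$, then Algorithm 1 satisfies*
$$
\mathbb Ef(\Theta_T)-f(\Theta^\star)\le CGR\Big(\frac{\omega\,m^{1/4}}T+\sqrt{\frac{\omega}{TK}}\Big).
$$

The smoothness constant of $f_\sigma$ can be of order $G/\sigma$. At a fixed compression ratio, $\lambda$ exceeds its reciprocal by a factor of order $\sqrt n$, so the usual descent inequality does not apply. We use instead the fact that $f_\sigma$ has much less curvature along a random direction that is spread over many dimensions.

**Lemma 1.** *Let $\zeta$ be a bounded random matrix. Suppose that $\log\mathbb Ee^{\langle M,\zeta\rangle}\le v^2\|M\|^2/2$ whenever $\sigma^2M$ lies in the support of $\zeta$. Then, for every $X$,*
$$
\mathbb Ef_\sigma(X+\zeta)-f_\sigma(X)\le\frac{Gv}{\sigma}\big(\mathbb E\|\zeta\|^2\big)^{1/2}.
$$

To measure how far a matrix $\Gamma$ is from being a subgradient at $X$, define
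$$
D_X(\Gamma)=\sup_\Theta\{f_\sigma(X)+\langle\Gamma,\Theta-X\rangle-f_\sigma(\Theta)\}\in[0,\infty].
$$

**Proposition 1 (Approximate subgradients remain visible).** *There is an absolute constant $\eta\in(0,1/4]$ with the following property. Let $\lambda$ and $\sigma$ be related as in (3), let $s\ge C\log(2K)$, and fix $X$. Let $V$ be a rank-$s$ Haar–Stiefel projection. Every random matrix $\Gamma$ with $\|\Gamma\|\le G$, however it depends on $V$, satisfies*
$$
\mathbb E\|\Gamma\|^2\le 1024\,\mathbb E\|\Gamma V\|^2+\frac{\mathbb ED_X(\Gamma)}{\lambda}+\frac{2G^2}K .
$$

This inequality replaces unbiasedness inside a phase. It is in the spirit of Gordon's (1988) escape theorem. That theorem concerns a uniformly random subspace of the whole space, whereas here all $m$ rows share one projection.

For one phase, write $X_j=Y+B_jV^\top$ and $X^+=Y+\bar BV^\top$, and let
$$
\hat\Gamma=\sum_jp_jg_j,\qquad
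\ell(\Theta)=\sum_jp_j\big(f_\sigma(X_j)+\langle\nabla f_\sigma(X_j),\Theta-X_j\rangle\big).
$$
Thus $\ell$ is an affine minorant of $f_\sigma$, and $[H_K,H_K']=\hat\Gamma[V,V']$.

**Proposition 2 (Progress in one phase).** *Under the assumption of Theorem 1, conditionally on the earlier phases,*
$$
\mathbb Ef_\sigma(X^+)\le\mathbb E\ell(Y)-c_0\lambda\,\mathbb E\|\hat\Gamma\|^2+C\lambda G^2/K .
$$

The decrease is proportional to the squared norm of the full averaged gradient, although the method sees only a projection of it. This decrease pays for the variance of the momentum step.

## 5. The Optimal Number of Subspaces

Assume $r\le n/2$. We group the phases into *epochs* of $q=\lfloor\omega/2\rfloor\ge\omega/4$ phases. The projections of one epoch span at most $n/2$ dimensions. We first construct a problem in one row that takes many epochs, and then combine many rows.

### 5.1. A Hard Problem in One Row

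Let $A$ be a Haar orthogonal $n\times n$ matrix. In each epoch, a *probing procedure* adaptively lists at most $3n/4$ vectors and marks some of them as *probes*. At any time it knows:

- $\langle v,Az\rangle$ and $\langle v,A^\top z\rangle$, for all vectors $v$ and probes $z$ listed so far in the current epoch;
- $Az$ and $A^\top z$, for all probes $z$ of earlier epochs.

For an integer $N\ge1$, put
$$
\alpha=\frac1{40\sqrt N},\qquad\beta=\frac{10^{-7}}N,\qquad |z|^2=\|z-Az\|^2+\beta^2\|z\|^2 .\tag{4}
$$

**Proposition 3.** *Suppose a probing procedure uses at most $N_0$ probes in total, and $n\ge CN^3(N_0+N\log(2N))$. Give it an independent uniform unit vector $b$ at the start of a fixed epoch. With probability at least $1-CNe^{-cn/N^3}$:*

*(a) every $z$ in the span of the probes of that epoch and the next $N-1$ epochs satisfies $\alpha\langle b,z\rangle\le|z|$;*

*(b) some $z^\star$ satisfies $|z^\star|=1$, $\alpha\langle b,z^\star\rangle\ge2$, and $\|z^\star\|\le CN$.*

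The convex function $|z|-\alpha\langle b,z\rangle$ thus takes a value below $-c/N$ on the unit ball, but is nonnegative at every probe of those $N$ epochs. To prove (a), we route a unit flow from $b$ into directions that have not been probed. Each epoch adds only a constant to the energy of this flow.

### 5.2. The Matching Lower Bound

**Theorem 2 (Lower bound).** *Let $r\le n/2$ and $\Lambda=\log(3TK)$.*

*(i) For all parameters, $\mathcal E(T,K)\ge cGR\min\{1,\sqrt{\omega/(TK)}\}$.*

*(ii) If $n\ge CmKT^4\Lambda$, then*
$$
\mathcal E(T,K)\ge cGR\min\Big\{1,\ \sqrt{\frac\omega T},\ \frac{\omega}{T}\Big(\frac m\Lambda\Big)^{1/4}\Big\}.
$$

*(iii) If $m\ge C\Lambda\lceil T/\omega\rceil^2$, $n\ge C\Lambda$, and $K\le r/4$, then $\mathcal E(T,K)\ge cGR\min\{1,\sqrt{\omega/T}\}$.*

*Parts (ii) and (iii) hold even for noiseless instances.*

Parts (i) and (ii), together with (1) and Theorem 1, give the rate in the abstract. Part (iii) includes square matrices. It shows that, with enough rows, one Haar–Stiefel step per phase is optimal up to a constant, and the other $K-1$ queries cannot help in the worst case.

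The exponent $1/4$ arises as follows. About $p=\sqrt m$ copies of the one-row problem can be hidden along random left directions, so that they must be solved in order. They share the norm budget, which leaves radius $p^{-1/2}$ for each. One copy then takes about $1/(\varepsilon\sqrt p)$ epochs, and all of them take $\sqrt p/\varepsilon=m^{1/4}/\varepsilon$ epochs.

**Corollary 1 (Optimal reuse length).** *Fix $m$, $\omega\ge2$ and $\varepsilon\in(0,c)$, and define*
$$
T_\varepsilon=\omega\min\{\varepsilon^{-2},\,m^{1/4}\varepsilon^{-1}\},\qquad K_\varepsilon=\lceil m^{-1/4}\varepsilon^{-1}\rceil .
$$
*If $r\ge C\log(2K_\varepsilon)$, error $\varepsilon GR$ is attainable with $O(T_\varepsilon)$ phases of length $K_\varepsilon$, hence with $O(\omega/\varepsilon^2)$ samples. Conversely, any method with this guarantee has $TK\ge c\,\omega/\varepsilon^2$. Under the width condition of Theorem 2(ii), it also has $T\ge cT_\varepsilon/\Lambda^{1/4}$.*

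**Remark 1.** The gain cannot be obtained by minibatching alone. If the queries of each phase were chosen simultaneously, the method would be a parallel algorithm with $T$ rounds. For large $n$ its error would then be at least of order $GR/\sqrt T$, up to logarithms (Nemirovski 1994, Bubeck et al. 2019).

**Remark 2.** Reshaping a block to have fewer rows, with $mn$ and $mr$ fixed, leaves the mean squared error of the Haar–Stiefel estimator unchanged. For $m\le\varepsilon^{-4}$ it nevertheless reduces $T_\varepsilon$. The price is a larger projection matrix.

## 6. Conclusion

We have determined, up to a factor $\log^{1/4}(3TK)$, the best convergence guarantee for lazy low-rank methods that depends only on the number of rows, the compression ratio, the number of subspaces, and the reuse length. Independent Haar–Stiefel projections attain it, so adapting the projections does not improve the worst-case rate beyond that factor. Reuse can reduce the dependence of the number of subspaces on the accuracy from $\varepsilon^{-2}$ to $\varepsilon^{-1}$.

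The results are for convex losses, and the constants have not been optimized or tested numerically. The upper bound holds for all matrix shapes, but the matching lower bounds need either many columns or many rows. For nearly square matrices with $m\ll(T/\omega)^2$, the exact rate remains open.

## Appendix

We use the following standard facts. Here $\mathrm{KL}$ is relative entropy and $I(\cdot\,;\cdot)$ is mutual information.

**(F1)** For probability measures $\mu,\mu_0$, we have $\mathbb E_\mu\varphi\le \mathrm{KL}(\mu\|\mu_0)+\log\mathbb E_{\mu_0}e^\varphi$. If $Z$ is standard Gaussian and independent of $(V,X)$, then $I(V;X+\tau Z)\le\mathbb E\|X\|^2/(2\tau^2)$.

**(F2)** If $\varphi$ is $L$-Lipschitz, then $\mathbb E_\mu\varphi-\mathbb E_{\mu_0}\varphi\le L\sqrt{2\kappa\,\mathrm{KL}(\mu\|\mu_0)}$. Here $\kappa=\sigma^2$ for $\mu_0=\mathcal N(0,\sigma^2I)$, and $\kappa=C/n$ when $\mu_0$ is the law of an $n\times s$ Haar frame with $s<n$ (Bobkov and Götze 1999; Meckes 2019, Chapter 5).

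**(F3)** For an $n\times s$ Haar frame $U$ and a fixed orthogonal projector $\Pi$ of rank $k$, we have $\|\Pi U\|_2\le\sqrt{k/n}+C\sqrt{s/n}+t$ with probability at least $1-e^{-cnt^2}$.

**(F4)** If finitely many products $Ay$ or $A^\top y$ with a Haar orthogonal matrix are revealed adaptively, then $A$ is conditionally uniform among the orthogonal matrices consistent with them.

**(F5)** If $V$ is a rank-$s$ Haar–Stiefel projection, $P=VV^\top$, and $\|M\|\le s/4$, then
$$
\log\mathbb Ee^{\langle M,P-I\rangle}\le2\|M\|^2/s .
$$

To check (F5), let $W$ be an $n\times s$ standard Gaussian matrix with polar factor $U$. Then $P=\mathbb E[WW^\top/s\mid U]$. Apply Jensen's inequality, diagonalize the symmetric part of $M$, and use $-\frac12\log(1-2x)-x\le2x^2$ for $|x|\le1/4$.

### Proof of Lemma 1

We use a relative-entropy form of the second-moment computation for Gaussian mixtures (Ingster and Suslina 2003). Let $\zeta'$ be an independent copy of $\zeta$. The relative entropy of $\zeta+\sigma Z$ with respect to $\sigma Z$ is
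$$
\mathbb E_{\zeta,Z}\log\mathbb E_{\zeta'}\exp\Big(\frac{\langle\zeta,\zeta'\rangle}{\sigma^2}+\frac{\langle Z,\zeta'\rangle}{\sigma}-\frac{\|\zeta'\|^2}{2\sigma^2}\Big).
$$
Moving only the expectation over $Z$ inside the logarithm bounds this by
$$
\mathbb E_\zeta\log\mathbb E_{\zeta'}e^{\langle\zeta,\zeta'\rangle/\sigma^2}\le\frac{v^2\,\mathbb E\|\zeta\|^2}{2\sigma^4}.
$$
Now apply (F2) to the $G$-Lipschitz function $f(X+\cdot)$. ∎

### Proof of Proposition 1

Fix $\rho\in(0,G]$ and consider the compact set
$$
\mathcal A=\{Q:\ 1/2\le\|Q\|\le1,\ D_X(\rho Q)\le\lambda\rho^2\}.
$$
We claim that, for suitable absolute constants $\theta,\eta>0$ and all $s\ge C$,
$$
\Pr\big(\exists Q\in\mathcal A:\ \|QV\|\le1/32\big)\le e^{-\theta^2s}.\tag{5}
$$
We may assume that $\mathcal A$ is nonempty.

*Step 1: correlations with $\mathcal A$.* Put $t=\lambda\rho/\eta$. For $Q\in\mathcal A$, the definition of $D_X$ gives
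$$
f_\sigma(X+t\zeta)-f_\sigma(X)\ge t\rho\langle Q,\zeta\rangle-\lambda\rho^2 .
$$
Let $\zeta$ be a bounded random matrix with $\log\mathbb Ee^{\langle M,\zeta\rangle}\le v^2\|M\|^2/2$ for all $M$ in the support of $t^2\zeta/\sigma^2$. Lemma 1, applied to $t\zeta$, and the relation (3) yield
$$
\mathbb E\sup_{Q\in\mathcal A}\langle Q,\zeta\rangle\le\eta\Big(1+\frac{sv}{\sqrt n}\big(\mathbb E\|\zeta\|^2\big)^{1/2}\Big).\tag{6}
$$

*Step 2: a fixed test matrix.* Fix $a\in\mathbb R^{m\times n}$ with $\|a\|\le1$, and take $\zeta=a(I-P)$. Then $\|\zeta\|\le\bar\omega$ and $\mathbb E\|\zeta\|^2\le\bar\omega$. Since $t^2/\sigma^2\le4\eta^2s/\bar\omega$, the matrices $M$ in Step 1 have norm at most $s/4$. Fact (F5), applied to $-a^\top M$, allows $v=2/\sqrt s$. The right side of (6) is then at most $3\eta$. Fact (F5) also gives $\mathbb E|\langle Q_0,\zeta\rangle|\le2/\sqrt s$ for each fixed $Q_0$ with $\|Q_0\|\le1$.

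Define
$$
\Psi_a(V)=\sup_{Q\in\mathcal A}\{\langle Q,a\rangle-2\|QV\|\},
$$
a $2$-Lipschitz function of $V$. A term with $\|QV\|>1$ is negative. For the other terms, the identity $\langle Q,a\rangle=\langle Q,\zeta\rangle+\langle QV,aV\rangle$ gives
$$
\langle Q,a\rangle-2\|QV\|\le\langle Q,\zeta\rangle+(\|aV\|-2)_+\le\langle Q,\zeta\rangle+|\langle a,\zeta\rangle|,
$$
because $\langle a,\zeta\rangle=\|a\|^2-\|aV\|^2$. For any fixed $Q_0\in\mathcal A$, it follows that
$$
\Psi_a(V)\le\sup_{Q\in\mathcal A}\langle Q,\zeta\rangle+|\langle Q_0,\zeta\rangle|+|\langle a,\zeta\rangle|,
$$
since the right side is nonnegative. Hence
$$
\mathbb E\Psi_a(V)\le3\eta+4/\sqrt s .\tag{7}
$$

*Step 3: a test matrix that depends weakly on $V$.* Suppose (5) fails. Draw $V$ conditionally on the event in (5), and choose $Q\in\mathcal A$ measurably with $\|QV\|\le1/32$. With an independent standard Gaussian $Z$, put
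$$
\tau=\frac1{\theta\sqrt s},\qquad W=Q+\tau Z,\qquad a=\mathbb E[Q\mid W].
$$
The residual $\zeta=Q-a$ equals $\tau(\mathbb E[Z\mid W]-Z)$. The Cauchy–Schwarz and Jensen inequalities give $\mathbb Ee^{\langle M,\zeta\rangle}\le e^{2\tau^2\|M\|^2}$ for all $M$. Also $\mathbb E\|\zeta\|^2\le1$. By (6) with $v=2\tau$,
$$
\mathbb E\langle Q,Q-a\rangle\le\eta(1+2/\theta).
$$

The expected relative entropy of the law of $V$ given $W$, with respect to the unconditioned Haar–Stiefel law, is at most $I(V;W)+\theta^2s\le\frac32\theta^2s$ by (F1). Given $W$, the matrix $a$ is fixed. Facts (F2) and (7) therefore give
$$
\mathbb E\Psi_a(V)\le3\eta+4/\sqrt s+C\theta .
$$
Since $\langle Q,a\rangle\le\Psi_a(V)+1/16$, we obtain
$$
\frac14\le\mathbb E\|Q\|^2\le\eta\Big(4+\frac2\theta\Big)+\frac4{\sqrt s}+C\theta+\frac1{16}.
$$
This is impossible if we choose first $\theta$ small, then $\eta$ small, and $s\ge C$. Thus (5) holds.

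*Step 4: all scales.* Apply (5) with $\rho=2^{-j}G$ for the integers $0\le j\le\log_2K$. Since $s\ge C\log(2K)$, the union of the exceptional events has probability at most $1/K$. Outside this union, each $\Gamma$ with $\|\Gamma\|\le G$ satisfies at least one of
$$
\|\Gamma\|\le G/K,\qquad \lambda\|\Gamma\|^2\le D_X(\Gamma),\qquad\|\Gamma\|\le32\|\Gamma V\| .
$$
On the exceptional event use $\|\Gamma\|^2\le G^2$, and take expectations. ∎

### Proof of Proposition 2

*Step 1: second moments.* We show by induction that $\mathbb E\|g_jV\|^2\le2G^2$. Dependence on $V$ is controlled through mutual information, as in Russo and Zou (2016). The matrix $H_{j-1}$ is zero or a convex combination of earlier $g_iV$, so $\mathbb E\|B_j\|^2\le2\lambda^2G^2$. By (F1) and (3),
$$
I(V;X_j+\sigma Z_j)\le\frac{\bar\omega\,\mathbb E\|B_j\|^2}{2\sigma^2}\le\eta^4s .
$$
Condition on the fresh sample $\xi_j$. The matrix $Q=g_j/G(\xi_j)$, with $0/0=0$, is then a function of the query point and has norm at most one. Apply (F1) conditionally on that point, and (F5) with $M=\frac s4Q^\top Q$. This gives
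$$
\tfrac s4\,\mathbb E\big(\|QV\|^2-\|Q\|^2\big)\le\eta^4s+\tfrac s8 .
$$
Hence $\mathbb E\|QV\|^2\le2$. Averaging over $\xi_j$ completes the induction.

Let $\Gamma=\sum_jp_j\nabla f_\sigma(X_j)$ be the slope of $\ell$. Given $V$ and the past, $g_j$ has mean $\nabla f_\sigma(X_j)$. Since $\sum_jp_j^2\le2/K$, orthogonality of martingale differences gives
$$
\mathbb E\|\hat\Gamma-\Gamma\|^2\le2G^2/K,\qquad\mathbb E\|(\hat\Gamma-\Gamma)V\|^2\le4G^2/K.\tag{8}
$$

*Step 2: the inner loop.* With $w_j=j(j+1)/2$, expanding the recursion for $H_j$ gives
$$
w_j\|H_j\|^2-w_{j-1}\|H_{j-1}\|^2=j\big(2\langle g_jV,H_{j-1}\rangle-\|H_{j-1}\|^2\big)+\tfrac{2j}{j+1}\|g_jV-H_{j-1}\|^2 .
$$
Sum over $j$, multiply by $\lambda/(2w_K)$, and use $\mathbb E\|g_jV-H_{j-1}\|^2\le8G^2$. We obtain
$$
\mathbb E\Big[\frac\lambda2\|\hat\Gamma V\|^2+\sum_jp_j\Big(\langle g_jV,B_j\rangle+\frac{\|B_j\|^2}{2\lambda}\Big)\Big]\le\frac{16\lambda G^2}K .
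$$
By convexity, $\ell(Y)\ge f_\sigma(X^+)-\sum_jp_j\langle\nabla f_\sigma(X_j)V,B_j\rangle$ and $\|\bar B\|^2\le\sum_jp_j\|B_j\|^2$. Therefore
$$
\mathbb E\ell(Y)\ge\mathbb E\Big[f_\sigma(X^+)+\frac{\|\bar B\|^2}{2\lambda}+\frac\lambda2\|\hat\Gamma V\|^2\Big]-\frac{16\lambda G^2}K.\tag{9}
$$

*Step 3: comparison with the full proximal point.* Let $X$ minimize $f_\sigma(\cdot)+\|\cdot-Y\|^2/(2\lambda)$ over $\mathbb R^{m\times n}$. Then $X=Y-\lambda\Gamma^\circ$ with $\Gamma^\circ=\nabla f_\sigma(X)$, and $X$ does not depend on $V$. By convexity and completing the square,
$$
f_\sigma(X^+)+\frac{\|\bar B\|^2}{2\lambda}\ge f_\sigma(X)+\lambda\|\Gamma^\circ\|^2-\frac\lambda2\|\Gamma^\circ V\|^2 .
$$
The right side has expectation $f_\sigma(X)+\frac\lambda2\|\Gamma^\circ\|^2$. Since $\ell\le f_\sigma$,
$$
D_X(\Gamma)\le f_\sigma(X)-\ell(X)=f_\sigma(X)-\ell(Y)+\lambda\langle\Gamma,\Gamma^\circ\rangle .
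$$
Combining these facts with (9) gives
$$
\mathbb ED_X(\Gamma)\le\lambda\mathbb E\langle\Gamma,\Gamma^\circ\rangle-\frac\lambda2\|\Gamma^\circ\|^2+\frac{16\lambda G^2}K\le\frac\lambda2\mathbb E\|\Gamma\|^2+\frac{16\lambda G^2}K .
$$
Proposition 1 now yields $\mathbb E\|\Gamma\|^2\le2^{11}\mathbb E\|\Gamma V\|^2+36G^2/K$. By (8),
$$
\mathbb E\|\hat\Gamma\|^2\le2^{13}\,\mathbb E\|\hat\Gamma V\|^2+CG^2/K .
$$
Substituting this into (9) proves the proposition. ∎

### Proof of Theorem 1

Let $a_t=c_0\lambda t/\bar\omega$ and $S_t=\sum_{i\le t}a_i$. Then $a_t/S_t=2/(t+1)$ and $\bar\omega a_t^2/2\le c_0\lambda S_t$. In phase $t$ we have $S_tY=S_{t-1}\Theta_{t-1}+a_tM_{t-1}$. Since $\ell$ is an affine minorant of $f_\sigma$ with slope $\Gamma$,
$$
S_t\ell(Y)\le S_{t-1}f_\sigma(\Theta_{t-1})+a_tf_\sigma(\Theta^\star)+a_t\langle\Gamma,M_{t-1}-\Theta^\star\rangle .
$$
Condition on the earlier phases. The projection $V'$ is independent of $\hat\Gamma$, and $\mathbb E\hat\Gamma=\mathbb E\Gamma$. Hence
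$$
\tfrac12\mathbb E\|M_t-\Theta^\star\|^2=\tfrac12\|M_{t-1}-\Theta^\star\|^2-a_t\mathbb E\langle\Gamma,M_{t-1}-\Theta^\star\rangle+\tfrac12\bar\omega a_t^2\,\mathbb E\|\hat\Gamma\|^2 .
$$
Define $\Phi_t=S_t(f_\sigma(\Theta_t)-f_\sigma(\Theta^\star))+\frac12\|M_t-\Theta^\star\|^2$. The last two displays and Proposition 2 give
$$
\mathbb E\Phi_t\le\mathbb E\Phi_{t-1}+CS_t\lambda G^2/K .
$$
Sum over $t$ and use $\Phi_0\le R^2/2$. By (3), the smoothing error in (2) equals $\lambda G^2\bar\omega\sqrt m/\eta^2$. Thus
$$
\mathbb Ef(\Theta_T)-f(\Theta^\star)\le C\Big(\frac{\bar\omega R^2}{\lambda T^2}+\lambda G^2\Big(\frac TK+\bar\omega\sqrt m\Big)\Big).
$$
The value of $\lambda$ in (3) gives the result. ∎

### Proof of Proposition 3

Fix the procedure's internal randomness. Put $\delta=10^{-7}N^{-3/2}$, so that $\beta=\delta\sqrt N$, and let $J=\lceil10\log(1/\delta)\rceil$. In this proof, "with high probability" means outside an event of probability $Ce^{-c\delta^2n}$. There are $O(N)$ such events.

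**Part (a).** Between epochs we maintain a $\sigma$-field $\mathcal F$ containing the procedure's knowledge, and an $\mathcal F$-measurable subspace $\mathcal Y$. The subspace contains $z$ and $A^\top z$ for every past probe $z$. The restriction $A|_{\mathcal Y}$ is $\mathcal F$-measurable, and given $\mathcal F$, the matrix $A$ is uniform subject to this restriction. We also maintain an $\mathcal F$-measurable decomposition
$$
b=(I-A)\phi+\psi+e,\qquad\phi\in\mathcal Y,\quad\psi\perp\mathcal Y.\tag{10}
$$
We will always have $\dim\mathcal Y\le2N_0+N(J+1)$. By the assumption on $n$, this is at most a small constant times $\delta^2n$.

When $b$ is given, let $\mathcal Y$ be spanned by $z$ and $A^\top z$ for the earlier probes. Take $\phi=0$, $e=\Pi_{\mathcal Y}b$ and $\psi=b-e$. By (F3), $\|e\|\le\delta$ with high probability. We now describe the update over one epoch, conditionally on $\mathcal F$.

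*Step 1: the listed subspace may be treated as fixed.* Let $\mathcal K=\mathcal Y+A\mathcal Y+\operatorname{span}(\psi)$. Orthonormalize the listed vectors against $\mathcal K$ as they arrive. Pad by a fixed rule to obtain a basis of a subspace $\mathcal S\perp\mathcal K$ of dimension $\lfloor3n/4\rfloor$.

Fix an $\mathcal F$-measurable orthonormal reference basis of $\mathcal K^\perp$. Suppose that the basis vectors produced so far are the first reference vectors, and let $E$ be their span together with $\mathcal K$. Everything observed so far is a function of $\Pi_EA\Pi_E$, and hence so is the next basis vector. As a function of the same data, choose an orthogonal map $O$ that fixes $E$ pointwise and sends the next reference vector to that basis vector.

Conjugation by maps that fix $E$ pointwise preserves the conditional law of $A$ and leaves $\Pi_EA\Pi_E$ unchanged. Therefore $O^\top AO$ has the same conditional law as $A$, and we pass to these coordinates. After all such changes, $\mathcal S$ is $\mathcal F$-measurable and $A$ still has its original conditional law. With $E=\mathcal K+\mathcal S$, the probes of the epoch lie in $E$ and are functions of $\Pi_EA\Pi_E$.

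*Step 2: moving the flow out of $E$.* Define
$$
w_0=\psi,\qquad w_{i+1}=\Pi_{\mathcal S}Aw_i,\qquad u=\sum_{i=0}^Jw_i,\qquad\mathcal L=\operatorname{span}(w_0,\dots,w_J).
$$
Then $\mathcal L\perp\mathcal Y$. Let $y_0,y_1,\dots$ be the Gram–Schmidt basis of $\mathcal L$. Each $y_i$ is determined by $Ay_0,\dots,Ay_{i-1}$. By (F4), the vectors $Ay_i$ are the initial columns of a Haar frame in $(A\mathcal Y)^\perp$. Since $\sqrt{3/4}<0.9$, fact (F3) shows that with high probability
$$
\|\Pi_{\mathcal S}Ay\|\le0.9\|y\|,\qquad\|\Pi_{\mathcal K}Ay\|\le\delta\|y\|\qquad\text{for all }y\in\mathcal L .
$$
Consequently $\|u\|\le10\|\psi\|$ and $\|w_{J+1}\|\le\delta\|\psi\|$. Put $\chi=\Pi_{E^\perp}Au$. We have the orthogonal decomposition
$$
Au=(u-\psi+w_{J+1})+\Pi_{\mathcal K}Au+\chi.\tag{11}
$$
Since $\|Au\|^2=\|u\|^2=\|\psi\|^2+\|u-\psi\|^2$, it follows that
$$
\|\chi\|^2\le\|\psi\|^2+2\|u-\psi\|\,\|w_{J+1}\|\le(1+20\delta)\|\psi\|^2 .
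$$

*Step 3: restoring the invariant.* Let $\mathcal Y'$ be spanned by $\mathcal Y$, by $\mathcal L$, and by $z$ and $A^\top z$ for the probes of this epoch. Both $\mathcal Y'$ and $u$ are determined by $\Pi_EA$. If $O$ is orthogonal and fixes $E$ pointwise, then $A\mapsto OA$ preserves the conditional law of $A$, preserves $\Pi_EA$, and sends $\chi$ to $O\chi$. Thus, given $\Pi_EA$, the vector $\chi$ is rotationally symmetric in $E^\perp$, which has dimension at least $n/5$. Applying (F3) to the projection of $\mathcal Y'$ onto $E^\perp$ gives $\|\Pi_{\mathcal Y'}\chi\|\le\delta\|\chi\|$ with high probability.

Set
$$
\phi'=\phi+u,\qquad\psi'=\chi-\Pi_{\mathcal Y'}\chi,\qquad e'=e+w_{J+1}+\Pi_{\mathcal K}Au+\Pi_{\mathcal Y'}\chi .
$$
By (11), these vectors satisfy (10) for $\mathcal Y'$. Since $u\perp\mathcal Y$, we have $\|\phi'\|^2=\|\phi\|^2+\|u\|^2$.

The norm bounds just proved do not depend on coordinates. In the original coordinates, define $\mathcal F'$ by first revealing $Az$ and $A^\top z$ for the probes, in order. These products determine all the procedure's observations, and hence determine $\mathcal S$. Then reveal $Aw_0,\dots,Aw_J$. This is an adaptive sequence of products, so (F4) gives the required conditional law for $(\mathcal F',\mathcal Y')$.

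*Step 4: conclusion.* Since $(1+20\delta)^N\le4$, we have $\|\psi\|,\|\chi\|\le2$ throughout. After $N$ epochs, $\|\phi\|\le20\sqrt N$ and $\|e\|\le25N\delta$. Any $z$ in the span of the probes lies in the final $\mathcal Y$, so $\langle\psi,z\rangle=0$. Using (10) and $\|z-A^\top z\|=\|z-Az\|$,
$$
\alpha\langle b,z\rangle\le\alpha\big(20\sqrt N\|z-Az\|+25N\delta\|z\|\big)=\tfrac12\|z-Az\|+\tfrac58\beta\|z\|\le|z| .
$$

**Part (b).** Let $L=2\cdot10^5N$. Apply Gram–Schmidt to $b,Ab,\dots,A^{2L-1}b$. By (F4), the images of the resulting vectors under $A$ form a Haar frame independent of $b$. Their span contains $Ab,\dots,A^{2L}b$. By (F3), with high probability $|\langle b,A^jb\rangle|\le\delta$ for $1\le j\le2L$.

Since $L\delta\le0.02$, the Gram matrix of $(A^jb)_{|j|\le L}$ then has spectral norm at most $2$. The vector $z=\sum_{|j|<L}(1-|j|/L)A^jb$ satisfies
$$
\langle b,z\rangle\ge\tfrac12,\qquad\|z-Az\|^2\le4/L,\qquad\|z\|^2\le2L .
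$$
Since $\beta L\le1$, we get $|z|^2\le6/L$. Thus $z^\star=z/|z|$ satisfies $\alpha\langle b,z^\star\rangle\ge\frac1{80}\sqrt{L/(6N)}\ge2$ and $\|z^\star\|\le1/\beta$. ∎

### Proof of Theorem 2

By scaling, it suffices to use instances with $R=1$ and $G=4$.

**Part (i).** This is a mean-estimation argument of the kind used by Duchi et al. (2015). Let $d=mn$ and $\mu=\frac18\min\{1,\sqrt{\omega/(TK)}\}$. Draw $\theta\sim\mathcal N(0,\mu^2I/d)$ in $\mathbb R^{m\times n}$, let $\xi\sim\mathcal N(\theta,I/d)$, and set
$$
F(\xi,\Theta)=(\|\Theta\|-1)_+-\langle\xi,\Theta\rangle .
$$
If $\|\theta\|\le1$, the instance is admissible. The error of $\hat\Theta$ is then at least $\|\theta\|-\langle\theta,\tilde\Theta\rangle$, where $\tilde\Theta$ is the projection of $\hat\Theta$ onto the unit ball.

A query reveals at most the projection $\Pi_j\xi$ onto a subspace of dimension $mr+1\le2mr$ chosen from the past. The posterior of $\theta$ is therefore Gaussian with precision $(d/\mu^2)I+d\sum_j\Pi_j$. The average eigenvalue of this matrix is at most $(d/\mu^2)(1+x)$, where $x=2\mu^2TK/\omega\le1/32$. Hence the posterior covariance has trace at least $\mu^2/(1+x)$, and the posterior mean has expected squared norm at most $\mu^2x$. It follows that
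$$
\mathbb E\big[(\|\theta\|-\langle\theta,\tilde\Theta\rangle)\mathbf 1_{\{\|\theta\|\le1\}}\big]\ge\mu\sqrt{2/\pi}-\mu\sqrt x-2\mu^2\ge\mu/3 .
$$
This proves (i).

**Parts (ii) and (iii).** The method uses $\bar N=\lceil T/q\rceil\le5\max\{1,T/\omega\}$ epochs. For a small absolute constant $c_1$, let
$$
p=\min\Big\{\bar N,\ \max\{1,\lfloor c_1\sqrt{m/\Lambda}\rfloor\}\Big\},\qquad N=\lceil\bar N/p\rceil .
$$
Both $p$ and $N$ are at most $T$. Divide the run into $p$ *stages* of $N$ epochs, adding empty epochs if needed. Treat the output as one more query in the last stage.

In case (ii), take $|\cdot|$ and $\alpha$ from (4), with one Haar matrix $A$ for all stages. In case (iii) we have $p=\bar N$ and $N=1$, and we take $|z|=\|z\|$ and $\alpha=10/9$. In both cases $|z|^2=z^\top\Omega z$ with $\|\Omega\|_2\le5$. For matrices put $|\Theta|=\|\Theta\Omega^{1/2}\|$.

*Step 1: the instance.* Independently draw a Haar frame $u_1,\dots,u_p$ in $\mathbb R^m$ and uniform unit vectors $b_1,\dots,b_p$ in $\mathbb R^n$. Let $\nu=1/(100p)$ and $\Delta=c_2/(N\sqrt p)$, for a small absolute constant $c_2$. Define
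$$
h_l(\Theta)=|\Theta^\top u_l|-\alpha\langle b_l,\Theta^\top u_l\rangle-\frac{l\Delta}{2p},
$$
$$
w(\Theta)=\max\big\{\langle Q,\Theta\Omega^{1/2}\rangle:\ \|Q\|\le1,\ \|Q^\top u_l\|\le\nu\ \text{for all } l\le p\big\},
$$
$$
f=\max\{-\Delta,\ w-2\Delta,\ h_1,\dots,h_p\}.
$$
The function $f$ is convex and $4$-Lipschitz. The oracle uses the first maximal term in this list. For $h_l$ it uses the subgradient $u_l(\Omega z/|z|-\alpha b_l)^\top$, where $z=\Theta^\top u_l$ and $0/0=0$. For $w$ it uses $Q\Omega^{1/2}$, where $Q$ is the maximizer of least norm.

Call the instance *regular* if for each $l$ there is $z_l^\star$ with $|z_l^\star|=1$, $\alpha\langle b_l,z_l^\star\rangle\ge10/9$ and $\|z_l^\star\|\le CN$. For a regular instance, $\Theta^\star=9\Delta\sum_lu_lz_l^{\star\top}$ has norm at most one. It satisfies $h_l(\Theta^\star)\le-\Delta$ and $w(\Theta^\star)\le9\Delta p\nu\le\Delta$. Thus a regular instance is admissible and has minimum $-\Delta$.

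*Step 2: a simulated run.* Let $f_i$ be obtained from $f$ by deleting, for all $l>i$, the term $h_l$ and the constraint on $Q^\top u_l$. Consider the run in which the queries of stage $i$ are answered using $f_i$. Let $\Pi_i$ project onto the orthogonal complement of $u_1,\dots,u_i$.

By Cauchy–Schwarz in each block, the least-norm maximizer in the truncated definition of $w$ has the form
$$
Q=\Big(\sum_{l\le i}\gamma_lu_lu_l^\top+\gamma_\perp\Pi_i\Big)\Theta\Omega^{1/2},\qquad\gamma_\perp|\Pi_i\Theta|\le1.\tag{12}
$$
The nonnegative coefficients depend only on the numbers $|\Theta^\top u_l|$, $l\le i$, and $|\Pi_i\Theta|$.

We claim that, with probability at least $1/2$, the instance is regular and every query $\Theta$ of every stage $i$ of the simulated run satisfies
$$
h_i(\Theta)\ge-\frac{i\Delta}{2p},\tag{13}
$$
$$
|\Theta^\top u_l|\le\nu|\Pi_i\Theta|,\qquad\alpha\,|\langle b_l,\Theta^\top u_l\rangle|\le2|\Theta^\top u_l|\qquad\text{for all }l>i.\tag{14}
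$$

Consider first regularity and (13) in case (ii). Here $\Omega=(2+\beta^2)I-A-A^\top$. By (12), the answers depend on $A$ only through $\Theta\Omega\Theta^\top$ and $\Theta\Omega V_t$. The simulated run is therefore a probing procedure that lists the columns of its projections and uses the rows of its queries as probes. It has $N_0=m(TK+1)\le n/4$ probes, and it does not use $b_i$ before stage $i$. Apply Proposition 3 to each stage. The total failure probability is at most $CpNe^{-cn/N^3}\le1/4$.

In case (iii), regularity holds with $z_l^\star=b_l$. During stage $i$, the run sees $b_i$ only through inner products with the columns of its projections and with the vectors $\Theta^\top u_i$. There are at most $q(r+K)+1\le3n/4$ such vectors. By rotational invariance, the coordinates of $b_i$ along adaptively chosen orthonormal directions have the same law as its coordinates along fixed ones. By (F3), the projection of $b_i$ onto the span of these vectors has norm at most $0.9$, except with probability $e^{-cn}$. This gives (13), with total failure probability at most $pe^{-cn}\le1/4$.

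Next consider (14), which is vacuous if $p=1$. Otherwise $p\le c_1\sqrt{m/\Lambda}$. Given $\Omega$, $u_1,\dots,u_i$, and the simulated run through stage $i$, each $u_l$ with $l>i$ is uniform on the unit sphere of a space of dimension at least $m/2$. Apply (F5) with $s=1$ in that space, taking $M$ proportional to $\Pi_i\Theta\Omega\Theta^\top\Pi_i$ with trace $1/4$. The first inequality in (14) then fails with probability at most $2e^{-\nu^2m/8}$.

The second inequality is automatic in case (iii). In case (ii), $b_l$ is independent of $\Theta^\top u_l$, and $|z|\ge\beta\|z\|$. Since $\beta/\alpha\ge cN^{-1/2}$, it fails with probability at most $2e^{-cn/N}$. There are at most $p(TK+1)$ pairs of a query and an index $l$. For small $c_1$, the total failure probability of (14) is therefore at most $1/4$. This proves the claim.

*Step 3: the simulated run is the real run.* Suppose (13) and (14) hold at a query of stage $i$, and put $x=|\Pi_i\Theta|$. By (14), the matrix in (12) satisfies the deleted constraints. It is therefore also the least-norm maximizer in the full definition of $w$. In particular $w(\Theta)\ge x$, since the truncated maximum is at least $x$.

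For $l>i$, (14) gives
$$
h_l(\Theta)\le3\nu x-\frac{(i+1)\Delta}{2p}.
$$
If $x\le4\Delta$, this is smaller than $h_i(\Theta)$ by (13). If $x>4\Delta$, it is smaller than $x/2<w(\Theta)-2\Delta$. Thus no deleted term is maximal, and $f$ and $f_i$ give the same answer. By induction over the queries, the two runs coincide on the event of Step 2.

On that event, (13) at the output gives $f(\hat\Theta)\ge-\Delta/2$, while $\min f=-\Delta$. Hence some regular instance has expected error at least $\Delta/4$. Finally, $N\le2\bar N/p$, so
$$
\Delta\ge\frac{c\sqrt p}{\bar N}\ge c\min\Big\{1,\ \sqrt{\frac\omega T},\ \frac\omega T\Big(\frac m\Lambda\Big)^{1/4}\Big\}.
$$
This proves (ii). In case (iii), $p=\bar N$ gives $\Delta\ge c\bar N^{-1/2}$, as required. ∎

### Proof of Corollary 1

If $m\ge\varepsilon^{-4}$, then $K_\varepsilon=1$ and (1) gives the upper bound. Otherwise apply Theorem 1 with $T=\lceil CT_\varepsilon\rceil$ and $K=K_\varepsilon$, for which $TK$ is of order $\omega/\varepsilon^2$. The two lower bounds follow by rearranging Theorem 2(i) and (ii). ∎
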